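# Universal Prediction Against All Stable Linear Filters: The Regret Is Quadratic in the Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study sequential prediction of a real sequence bounded by $A$, under square-error loss, in competition with every stable recursive linear predictor that has $p$ feedforward and $q\le p$ feedback coefficients. Neither a stability margin nor a bound on the coefficients is assumed. The theory of predictors without feedback suggests that each coefficient should add $A^2\ln n$ to the regret on $n$ samples. We show that this rule fails as soon as there are three feedback coefficients: the min–max regret is $A^2\big(p+\max\{q,\lfloor q^2/2\rfloor\}\big)\ln n+O(\ln\ln n)$. A single mixture predictor attains it for all orders and lengths. The excess is due to error filters that are not minimum phase; for those that are, the constant is $p+q$. The quadratic growth persists up to orders near $\sqrt n$, where the regret becomes nearly linear.**

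***Index Terms*—Min–max regret, individual sequences, recursive filters, state-space predictors, universal prediction.**

## I. Introduction

Let $x^n=\{x[t]\}_{t=1}^n$ be an arbitrary real sequence with $|x[t]|\le A$, and let $l(x^n,\hat x^n)=\sum_{t=1}^n(x[t]-\hat x[t])^2$ be the loss of a predictor. The price of not knowing which member of a class $\mathcal C$ will suit the sequence best is the min–max regret

$$V_n(\mathcal C)=\inf_{\tilde x}\ \sup_{x^n}\Big\{l(x^n,\tilde x^n)-\inf_{\hat x\in\mathcal C}l(x^n,\hat x^n)\Big\},$$

where $\tilde x$ ranges over all sequential algorithms.

For $p\ge1$ and $0\le q\le p$, we take the class $\mathcal C_{p,q}$ of all stable recursions

$$\hat x[t]=\sum_{i=1}^p w_i\,x[t-i]+\sum_{j=1}^q v_j\,\hat x[t-j], \tag{1}$$

started from rest. In particular, $\mathcal C_{p,p}$ consists of all stable linear time-invariant predictors with at most $p$ states, including the stable steady-state Kalman predictors of that dimension. We prove that, for fixed orders,

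$$V_n(\mathcal C_{p,q})=A^2\kappa\ln n+O(\ln\ln n),\qquad \kappa=p+\max\{q,\lfloor q^2/2\rfloor\}. \tag{2}$$

For $p=q$, the constant compares with the parameter count as follows.

| States | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Parameters | 2 | 4 | 6 | 8 | 10 | 12 |
| $\kappa$ | 2 | 4 | 7 | 12 | 17 | 24 |

The explanation is that a stable predictor may be matched to an unstable source. Give the source $k$ slowly growing modes near frequency zero, and put all $q$ poles of the predictor at that frequency. These poles are zeros of the source, and they conceal the modes so well that each can grow by a factor of about $n^{q-k+1/2}$ while the sequence stays bounded. An algorithm must learn each growth rate with corresponding precision. The resulting extra regret, $2k(q-k)A^2\ln n$, is largest at $k=\lfloor q/2\rfloor$. Our upper bound shows that no other arrangement of poles and zeros is worse.

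Our starting point is the work of Singer, Kozat, and Feder [1] on the case $q=0$. Following Vovk [2] and Azoury and Warmuth [3], they bound the regret by $A^2p\ln(1+A^2n/\delta)+\delta\|w\|^2$, and they state a lower bound with the same leading constant. (For $p>1$, their argument evaluates a competitor whose coefficient depends on $t$ modulo $p$, so we do not use it; Theorem 2 contains the statement.) They stress that prediction differs from regression because the covariates are past labels. That difference is essential here. With two or more arbitrary covariates, sublinear regret against all coefficient vectors is impossible [4], which answers a question of [5].

For Gaussian ARMA processes, the benchmark $(p+q)\ln n$ goes back to Rissanen [6]. Larger constants are known for unit-root and trending data [7], [8], and explosive roots can be estimated very accurately [9], [10], but in those settings the observations grow. Online methods for recursive predictors usually substitute a long nonrecursive filter, whose length depends on a stability margin [11]–[14]. A recent result of this kind allows unbounded nonstochastic data and has regret $O(\ln^2n)$, with polynomial dependence on the inverse margin [15]. Spectral filtering avoids margins for input–output systems, with bounds that depend on norms of the system matrices [16], [17]. Those algorithms are efficient, whereas we make no claim of efficiency. To our knowledge, neither the constant in (2) nor any lower bound superlinear in the order has appeared for bounded sequences and stable predictors.

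## II. Stable Recursive Predictors

Let $z$ denote the unit delay, and let all sequences vanish for $t\le0$. Put $c=1-\sum v_jz^j$ and $a=c-\sum w_iz^i$. The error $e=x-\hat x$ of (1) is then

$$e=\frac ac\,x,\qquad a=\prod_{i=1}^p(1-\zeta_iz),\qquad c=\prod_{j=1}^q(1-\gamma_jz).$$

We call the $\zeta_i$ *zeros*, the $\gamma_j$ *poles*, and both *roots*; they are listed with multiplicity and may equal $0$. Since $q\le p$, the polynomial $a$ is an arbitrary real polynomial of degree at most $p$ with $a(0)=1$. Stability means $|\gamma_j|<1$. The loss is continuous in the coefficients, so admitting $|\gamma_j|=1$ does not change $V_n$, and we admit it. The *minimum-phase* subclass $\mathcal M_{p,q}$ is defined by the further condition $|\zeta_i|\le1$.

*Theorem 1:* There are an absolute constant $C$ and a sequential predictor $\tilde x_u$, depending only on $A$, such that for all $n\ge3$, all $p\ge1$ and $0\le q\le p$, and all $x^n$ bounded by $A$,

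$$l(x^n,\tilde x_u^n)\le\inf_{\hat x\in\mathcal C_{p,q}}l(x^n,\hat x^n)+A^2\big\{\kappa\ln n+Cp^2\ln(p\ln n)\big\}.$$

The same holds with $\mathcal M_{p,q}$ in place of $\mathcal C_{p,q}$ and $p+q$ in place of $\kappa$.

The bound contains no quantity that depends on the competitor, apart from its orders. In all proofs we scale to $A=1$, and implied constants are absolute unless stated otherwise. For a filter $H$, the norms $\|H\|_1$ and $\|H\|_2$ are those of its coefficient sequence. For signals, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean over the observation interval.

### A. Outline of Proof of Theorem 1

As in [1], we mix exponentiated losses. Given countably many sequential predictors $\hat x_i$ with values in $[-1,1]$, and weights $\pi_i$ summing to one, set

$$P_u(x^t)=\sum_i\pi_i\exp\big(-\tfrac12l(x^t,\hat x_i^t)\big),\qquad \tilde x_u[t]=\frac12\ln\frac{P_u(x^{t-1},1)}{P_u(x^{t-1},-1)}.$$

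This is Vovk's aggregating algorithm [2]. Its predictions lie in $[-1,1]$, and for every $N$, every $i$, and every $x^N\in[-1,1]^N$,

$$l(x^N,\tilde x_u^N)\le l(x^N,\hat x_i^N)+2\ln(1/\pi_i). \tag{3}$$

The task is therefore to represent the class by about $n^{\kappa/2}$ predictors. Fix $n\ge4$, put $\Lambda=10p\ln n$, and consider sequences of any length $N\le n$. We first dispose of very large zeros.

*Lemma 1:* Let $N>2p^2$, and let $(a,c)\in\mathcal C_{p,q}$ have loss $E$ on $x^N$. If all zeros of modulus greater than $8p$ are replaced by $0$, the resulting predictor has loss at most $E+2p$ on $x^{N-2p^2}$.

Next we determine how accurately a root must be specified. Define

$$\delta(\xi)=\min\big\{1,\ \big||\xi|-1\big|+1/n\big\},\qquad d(\xi,\xi')=\min\big\{1,\ \max\{|\xi-\xi'|,\delta(\xi),\delta(\xi')\}\big\}.$$

Call a zero $\zeta_i$ *outer* if $|\zeta_i|>1+1/n$, and in that case put

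$$G(\zeta_i)=\frac{\prod_{i'\ne i}d(\zeta_{i'},\zeta_i)}{\prod_jd(\gamma_j,\zeta_i)}.$$

This measures how well its mode is concealed. For all other roots put $G=0$. Finally, let $W(e)=\max_{|\omega|=1}\big|\sum_{t=1}^Ne[t]\omega^t\big|$.

*Lemma 2:* Let $e=(a/c)x$ on $[1,N]$, where $a$ and $c$ may be complex.

1. If $|\xi|\le1+1/n$, then $\|e/(1-\xi z)\|\le10\,W(e)\,\delta(\xi)^{-1/2}$.
2. If all $|\gamma_j|\le1$ and all $|\zeta_i|\le9p$, then every outer zero $\zeta$ satisfies
$$\|e/(1-\zeta z)\|\le\Lambda^{O(p)}\big(W(e)+G(\zeta)\big)\,\delta(\zeta)^{-1/2}.$$

We describe the roots $\xi_1,\dots,\xi_{p+q}$ of a real predictor in turn, each relative to the nearest point already known. Write $\delta_j=\delta(\xi_j)$ and $G_j=G(\xi_j)$, and let

$$\rho_j=\min\big\{d(\xi_j,\xi'):\ \xi'\in\{1,-1\}\cup\{\xi_i,\bar\xi_i:i<j\}\big\}.$$

The constant $\kappa$ arises from the next inequality.

*Lemma 3:* Every member of $\mathcal C_{p,q}$ satisfies

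$$\prod_{j=1}^{p+q}\frac{\rho_j}{\delta_j}\cdot\delta_j^{1/2}\max\{\sqrt n,G_j\}\le n^{\kappa/2}\Lambda^{O(p^2)}.$$

If there are no outer zeros, $\kappa$ may be replaced by $p+q$.

*Lemma 4:* For each $\lambda\ge1$ there is a set $\mathcal N_\lambda$ of at most $n^{\kappa/2}\lambda^{2p}\Lambda^{O(p^2)}$ real predictors with the following property. Suppose that a member of $\mathcal C_{p,q}$ with all $|\zeta_i|\le8p$ has error $e$ on $x^N$, and that $B=1+W(e)/\sqrt n\le\lambda$. Then some member of $\mathcal N_\lambda$ has error $e'$ with $\|e'-e\|\le B/\lambda$. For $\mathcal M_{p,q}$, the same holds with $p+q$ in place of $\kappa$.

A net of the desired size thus suffices when $W(e)$ is of order $\sqrt n$ and the rounding error is nearly orthogonal to $e$. Neither condition need hold for an individual sequence. However, if either fails, the competitor can be improved by enough to pay for a much finer net. The Appendix carries out this argument and proves the lemmas.

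## III. Lower Bound

The next theorem shows that both constants in Theorem 1 are exact.

*Theorem 2:* There is an absolute constant $C$ such that, for all $n\ge3$, $p\ge1$, and $0\le q\le p$,

$$V_n(\mathcal C_{p,q})\ge A^2\big\{\kappa\ln n-Cp^2\ln(p\ln n)\big\}. \tag{4}$$

The same holds for $\mathcal M_{p,q}$ with $p+q$ in place of $\kappa$. Moreover, for $q\ge2$,

$$V_n(\mathcal C_{p,q})\ge A^2\lfloor q^2/2\rfloor\big\{\ln(n/q^2)-C\ln\ln n\big\}. \tag{5}$$

Theorems 1 and 2 give (2). They also show that, for each $\epsilon>0$ and large $n$,

$$V_n(\mathcal C_{p,p})=\Theta(A^2p^2\ln n)\qquad\text{uniformly for }p\le n^{1/2-\epsilon}.$$

Since the classes are nested, taking $q=\lfloor\sqrt n/(\ln n)^C\rfloor$ in (5) shows that $\sqrt n$ states already force regret $A^2n/(\ln n)^{O(1)}$.

### A. Proof of Theorem 2

As in [1], we average over random binary sequences. We then compare the Bayes regret with a mutual information, in the manner of universal coding [18].

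Let $K$ be a large absolute constant. Take $L=Kp\ln n$ when proving (4) and its minimum-phase version, and $L=K\ln n$ when proving (5). Put $\varepsilon=L^{-3}$.

Independent fair signs show that $V_n\ge0$, because both classes contain the zero predictor. Hence, with the absolute constant $C_2\ge10$ of Lemma 7 below, we may assume $n\ge L^{C_2+2}$ in the first case and $n\ge q^2L^{C_2}$ in the second. Otherwise the claimed bounds are negative for large $C$. The first assumption implies the second.

A predictor $\theta=(a,c)$ generates a sequence as follows. Let $f[t]$ be its prediction, clipped to $[-\varepsilon,\varepsilon]$, and set

$$x[t]=\operatorname{sign}(f[t]-U_t),\qquad \nu[t]=x[t]-f[t],$$

where the $U_t$ are independent and uniform on $[-1,1]$. Given $\theta$ and the past, $x[t]$ has mean $f[t]$. Writing $c/a=1+\sum_{s\ge1}h_sz^s$, call $\theta$ *quiet* if $\sum_{s=1}^nh_s^2\le L^{-8}$.

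*Lemma 5:* For a quiet $\theta$, clipping occurs in $[1,n]$ with probability at most $1/n$. If $\theta$ is random and takes finitely many quiet values in $\mathcal C$, where $\mathcal C$ is $\mathcal C_{p,q}$ or $\mathcal M_{p,q}$, then

$$V_n(\mathcal C)\ge2(1-\varepsilon^2)\,I(\theta;x^n)-1.$$

*Lemma 6:* Let $L=Kp\ln n$ and $\tau=4^pL^3/\sqrt n$. Consider a family of at most $\exp(L^3)$ quiet members of $\mathcal C_{p,q}$. If one of them, $(a,c)$, generates $x^n$, then with probability at least $1-3/n$ every member $(a',c')$ of least loss satisfies $\|a'c-ac'\|_1<\tau$.

Both lemmas are proved in the Appendix. We apply them to two families.

### B. A Minimum-Phase Family

Let $\eta=L^{-5}$, and take $a=1+\eta z^p+\alpha$ and $c=1+\chi$. Here $\alpha$ and $\chi$ have no constant term and have degrees at most $p$ and $q$. Their coefficients are independent and uniform on the multiples of $4\tau/\eta$ in $[0,\eta/(4p)]$. Each coefficient has between $\sqrt n\,L^{-O(p)}$ and $n$ possible values.

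These predictors are minimum phase, and they are quiet because $\|c/a-1\|_1\le2\eta$. For two distinct members, with differences $\Delta a$ and $\Delta c$,

$$a'c-ac'=(\Delta a-\Delta c)-\eta z^p\Delta c+(\chi\,\Delta a-\alpha\,\Delta c).$$

Put $D=\|\Delta a\|_1+\|\Delta c\|_1$. The first two terms have disjoint supports, so together they have $\ell^1$ norm at least $\eta D/2$. The last has norm at most $\eta D/4$. Thus $\|a'c-ac'\|_1\ge\tau$. Lemma 6 and Fano's inequality give

$$I(\theta;x^n)\ge\tfrac12(p+q)\ln n-O(p^2\ln L).$$

By Lemma 5, this proves the claim for $\mathcal M_{p,q}$, and also (4) for $q\le2$.

### C. A Family With Concealed Modes

Let $q\ge2$, and put

$$k=\lfloor q/2\rfloor,\qquad m=q-k,\qquad \mu=\frac1{qL^9},\qquad \Gamma=\sqrt n\,\Big(\frac{n}{q^2L^{C_2}}\Big)^m.$$

Then $1\le\Gamma\le n^q$ and $2km=\lfloor q^2/2\rfloor$. Take $c=(1-z)^q$ and $a=bg$, where

$$b=(1-(1-\mu)z)^m+\alpha,\qquad g=\prod_{j=1}^k(1-\zeta_jz),\qquad \zeta_j=\exp\frac{\ln\Gamma+2j+\vartheta_j}{n}. \tag{6}$$

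The parameters are $\vartheta\in[0,1]^k$ and a real polynomial $\alpha$ of degree at most $p-k$, with no constant term and $\|\alpha\|_1\le\mu^{m+1}$.

*Lemma 7:* If the absolute constant $C_2$ is large enough, every predictor (6) is quiet.

*Lemma 8:* There are an absolute constant $C_3$ and an estimate $\hat\vartheta$, computed from $\alpha$ and $x^n$, such that for every $\alpha$, $\vartheta$, and $j$,

$$\Pr\big\{|\hat\vartheta_j-\vartheta_j|>L^{C_3q}/\Gamma\big\}=O(1/L).$$

The proofs are in the Appendix. Draw the $\vartheta_j$ independently of each other and of $\alpha$, uniformly from the multiples of $3L^{C_3q}/\Gamma$ in $[0,1]$. Each has between $\Gamma L^{-O(q)}$ and $n^q$ possible values. By independence, and by Fano's inequality for each coordinate,

$$I(\vartheta;x^n\mid\alpha)\ge\sum_{j=1}^kI(\vartheta_j;x^n\mid\alpha)\ge\frac k2\ln n+km\ln\frac n{q^2}-O(q^2\ln L). \tag{7}$$

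With $\alpha=0$ and $L=K\ln n$, Lemma 5 now gives (5).

For (4), also draw the coefficients of $\alpha$ independently and uniformly from the multiples of $\tau_1=L^{C_4p}/\sqrt n$ in $[0,\mu^{m+1}/p]$. Each has between $\sqrt n\,L^{-O(p)}$ and $n$ possible values, and the whole family has at most $\exp(L^3)$ members. For two members,

$$a'c-ac=cg'(\alpha'-\alpha)+cb(g'-g).$$

If $\alpha'\ne\alpha$, the lowest nonzero coefficient of the first term has modulus at least $\tau_1$. The second term has $\ell^1$ norm at most $2^{O(q)}/n$. For a large absolute $C_4$, the sum therefore has norm at least $\tau$. By Lemma 6 and Fano's inequality,

$$I(\alpha;x^n)\ge\tfrac12(p-k)\ln n-O(p^2\ln L).$$

Adding (7) gives $2I(\alpha,\vartheta;x^n)\ge(p+2km)\ln n-O(p^2\ln L)$. Lemma 5 then yields (4). ∎

## IV. Unstable Predictors

Theorem 1 lets the zeros lie anywhere. The poles, by contrast, cannot be allowed into any fixed larger disk.

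*Theorem 3:* Fix $\varrho>1$, and let $\mathcal U$ be the class (1) with $p=q=1$ and $|v_1|\le\varrho$. Then $\liminf_{n\to\infty}V_n(\mathcal U)/n>0$.

*Proof:* Constants in this proof may depend on $\varrho$. Put $\gamma_0=(1+\varrho)/2$ and $b=1/(1+\varrho)$. Draw $\gamma$ uniformly from $[\gamma_0,\varrho]$. Let $e[1]=b$, and let $e[2],e[3],\dots$ be i.i.d. and independent of $\gamma$, with a symmetric density on $[-b,b]$ and variance $\sigma^2$. Then $x=(1-\gamma z)e$ is bounded by $1$, and the predictor with $a=1$ and $c=1-\gamma z$ has error $e$.

The polynomial $X(z)=\sum_{t=1}^nx[t]z^{t-1}$ satisfies $X(0)=b$ and $X(1/\gamma)=e[n]\gamma^{1-n}$, and $|X(z)|\le1/(1-|z|)$ in the unit disk. Fix $r\in(1/\gamma_0,1)$. By Jensen's formula, the number of its zeros $z_i$ in $|z|<r$ is at most a constant $J$. Dividing out their Blaschke factors and applying Harnack's inequality gives

$$|X(z)|\ge\text{const}\cdot\prod_i|z-z_i|\qquad\text{for }|z|\le1/\gamma_0.$$

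Thus $x^n$ confines $\gamma$ to a set of measure $O(\gamma_0^{-n/J})$. It follows that $I(\gamma;x^n)\ge\beta n-O(1)$, where $\beta=(\ln\gamma_0)/J$ does not depend on the density.

Choose the density to be a narrow truncated Gaussian with differential entropy $h\ge\frac12\ln(2\pi\mathrm e\sigma^2)-\beta/2$. The entropy of $(x[2],\dots,x[n])$ is $(n-1)h+I(\gamma;x^n)$. If an algorithm has mean squared errors $D_t$, the same entropy is at most $\sum_{t=2}^n\frac12\ln(2\pi\mathrm eD_t)$. By concavity, the average of the $D_t$ is at least $\sigma^2\exp(\beta-o(1))$, while the competitor averages $\sigma^2+o(1)$. ∎

## Appendix

### A. Proof of Theorem 1

For each $n=2^j\ge4$ and each $p,q$, form the coarse net $\mathcal E=\mathcal N_{\Lambda^6}$ and the fine net $\mathcal F=\mathcal N_{n^2\Lambda^3}$. Let $\mathcal G$ consist of the predictors

$$\hat x_0[t]+\Lambda^2n^{-1/2}\operatorname{Re}(\beta\omega^t)\qquad\text{and}\qquad\hat x_0[t]+\Lambda^4(\hat x_0[t]-\hat x_1[t]),$$

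where $\hat x_0\in\mathcal F$, $\hat x_1\in\mathcal E$, $\beta^4=1$, and $\omega^{n^2}=1$. Give each of $\mathcal E$ and $\mathcal G$ a total weight proportional to $j^{-2}p^{-3}$, spread uniformly. Do the same with the minimum-phase nets. Clip all predictions to $[-1,1]$, which cannot increase a loss, and mix everything as in (3). By Lemma 4, the penalty $2\ln(1/\pi_i)$ is at most $\kappa\ln n+O(p^2\ln\Lambda)$ on $\mathcal E$, and is $O(\Lambda^3)$ on $\mathcal G$.

Given a sequence of length $N_0\ge3$, choose $n=2^j$ with $N_0\le n<2N_0$. The mixture loses at most $4$ per sample, so we may assume $N_0>2p^2$ and ignore the last $2p^2$ samples. We may also assume that the competitor is no worse than the zero predictor. By Lemma 1, it then suffices to compete on $N=N_0-2p^2$ samples with a predictor whose zeros have modulus at most $8p$ and whose error satisfies $\|e\|^2\le2n$.

Since $W(e)\le\sum|e[t]|\le2n$, some $\hat x_0\in\mathcal F$ has error $e_0$ with $\|e_0-e\|\le\Lambda^{-3}n^{-1/2}$. In particular, $\|e_0\|^2\le\|e\|^2+1$.

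Suppose first that $W(e)>\Lambda^3\sqrt n$. Rounding the maximizing $\omega$ to an $n^2$th root of unity, and then replacing $e$ by $e_0$, changes $\sum e[t]\omega^t$ by at most $2\pi+1$. Hence some admissible $\beta,\omega$ satisfy $\sum e_0[t]\operatorname{Re}(\beta\omega^t)\ge\Lambda^2\sqrt n$. The corresponding member of $\mathcal G$ has loss at most $\|e_0\|^2-\Lambda^4$.

Otherwise, some $\hat x_1\in\mathcal E$ has error $e_1$ with $\|e_1-e\|\le2\Lambda^{-3}$, so $\Delta=e_1-e_0$ has norm at most $\Lambda^{-2}$. If $\langle e_0,\Delta\rangle\le1$, then $\|e_1\|^2\le\|e\|^2+4$. If $\langle e_0,\Delta\rangle>1$, the member of $\mathcal G$ with error $e_0-\Lambda^4\Delta$ has loss at most $\|e_0\|^2-\Lambda^4$.

Since $O(\Lambda^3)-\Lambda^4$ is bounded above, (3) gives the required bound in every case. The proof for $\mathcal M_{p,q}$ is identical. ∎

### B. Proof of Lemma 1

For a zero $\zeta$ with $|\zeta|>1$, write $a=(1-\zeta z)a_1$ and $u=e/(1-\zeta z)$. Then $cu=a_1x$ up to time $N$. Set $e=0$ outside $[1,N]$. Solving $e=(1-\zeta z)u$ backward gives, for all integers $t\le N$,

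$$u[t]=\zeta^{t-N}u[N]+u_0[t],\qquad u_0[t]=-\sum_{i\ge1}\zeta^{-i}e[t+i]. \tag{8}$$

Here $u_0$ is a two-sided sequence.

Now let $\zeta$ be a zero of largest modulus, with $|\zeta|>8p$. The $\ell^2(\mathbb Z)$ norm of $u_0$ is at most $\|e\|/7$. The equation $cu=a_1x$ at time $N$ reads

$$c(1/\zeta)u[N]+(cu_0)[N]=(a_1x)[N].$$

Since $|c(1/\zeta)|\ge(1-1/(8p))^q\ge1/2$, we get $|u[N]|\le2\big(2^p\|e\|+(1+|\zeta|)^p\big)$. By (8), the norm of $u$ on $[1,N-2p]$ is at most

$$\|e\|/7+2|\zeta|^{-2p}|u[N]|\le\|e\|/2+1.$$

Removing $\zeta$ therefore costs $2p$ samples and at most $2$ in loss. The argument allows complex $a$, so we may repeat it, at most $p$ times. The final polynomial is real. ∎

### C. Proof of Lemma 2

For part 1, put $\xi'=(1-2/n)\xi$, so that $1-|\xi'|\ge\delta(\xi)/2$. Parseval's identity gives $\|e/(1-\xi'z)\|\le W(e)\sqrt{2/\delta(\xi)}$. The first $n$ coefficients of $(1-\xi'z)/(1-\xi z)$ have absolute sum at most $1+(2/n)\sum_{s=1}^n|\xi|^s<7$. The claim follows.

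For part 2, use (8), and put $\eta=|\zeta|-1$ and $\omega=\zeta/|\zeta|$. By Parseval's identity, the $\ell^2(\mathbb Z)$ norm of $u_0$ is at most $W(e)\eta^{-1/2}$. Consequently,

$$\|u\|\le\big(W(e)+|\zeta|\,|u[N]|\big)\eta^{-1/2}.$$

As $\eta\ge\delta(\zeta)/2$, it remains to bound $u[N]$.

For $s>0$, let $\phi_s=1+s-\omega z$. Then $\|1/\phi_s\|_1=1/s$ and $\|1/\phi_s\|_2\le s^{-1/2}$. For a root $\xi$, put $s(\xi)=|\xi-\omega|+\eta$. The identity $1-\xi z=\phi_s-s+(\omega-\xi)z$ gives $\|(1-\xi z)/\phi_{s(\xi)}\|_1\le3$. Also,

$$\tfrac12d(\xi,\zeta)\le s(\xi)\le36p\,d(\xi,\zeta).$$

Define the causal stable filter

$$S=\frac{\eta}{\phi_\eta}\ \prod_j\frac1{\phi_{s(\gamma_j)}}\ \prod_i\frac{s(\zeta_i)}{\phi_{s(\zeta_i)}},$$

where the last product runs over the $p-1$ zeros of $a_1$. The preceding estimates yield

$$\|cS\|_2\le3^q\eta^{1/2},\qquad\|a_1S\|_1\le\Lambda^{O(p)}G(\zeta).$$

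For $s\ge\eta$, we have $0<\phi_s(1/\zeta)\le2s$. For $|\gamma|\le1$, we have $|\zeta-\gamma|\ge\max\{\eta,|\omega-\gamma|\}\ge s(\gamma)/2$. Hence

$$|(cS)(1/\zeta)|\ge2^{-p}(4|\zeta|)^{-q}\ge\Lambda^{-O(p)}.$$

Apply $S$ to $cu=a_1x$ and evaluate at time $N$. By (8),

$$(cS)(1/\zeta)\,u[N]=(a_1Sx)[N]-(cSu_0)[N].$$

The terms on the right have moduli at most $\|a_1S\|_1$ and $3^qW(e)$. Thus $|u[N]|\le\Lambda^{O(p)}(W(e)+G(\zeta))$. ∎

### D. Proof of Lemma 3

Adjoin the points $1$ and $-1$, called *anchors*, to the roots. At a scale $r\in[1/n,1)$, call a point *active* if its $\delta$ is at most $r$. The anchors are always active. Link two active points if their angular distance is at most $r$, and call the connected components *clusters*.

A cluster that equals its own conjugate has a point or a link meeting the real axis, so it contains an anchor. The clusters without an anchor therefore form pairs of distinct conjugates.

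Let $\tilde d(\xi,\xi')$ be the least scale at which $\xi$ and $\xi'$ lie in one cluster, or $1$ if there is none. There are at most $2p+2$ points, so

$$d/(2p+3)\le\tilde d\le5d.$$

Replacing $d$ by $\tilde d$ in $\rho_j$ and $G_j$ thus changes the product by a factor of at most $\Lambda^{O(p^2)}$. Make this replacement, and call a zero *heavy* if $G_j>\sqrt n$.

Twice the logarithm of the product is now an integral over $[1/n,1)$ against $dr/r$. Its integrand has three parts.

- The term $\ln(\rho_j/\delta_j)$ contributes $1$ exactly when $\xi_j$ has the least index in a conjugate pair of clusters without an anchor. So $2\sum_j\ln(\rho_j/\delta_j)$ contributes the number of clusters without an anchor.
- For a root that is not heavy, $\ln(n\delta_j)$ contributes $1$ while the root is inactive and $0$ afterward.
- For a heavy zero, $\ln(\delta_jG_j^2)$ contributes $0$ while it is inactive. Afterward it contributes $-1+2m-2(k-1)$, where its cluster has $m$ poles and $k$ zeros.

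Let $h\le k$ be the number of heavy zeros in a cluster. Let $\iota=1$ if the cluster has no anchor, and $\iota=0$ otherwise. The integrand is at most

$$p+q+\sum_{\text{clusters}}\big[\iota-m-(k-h)+2h(m-k)\big]. \tag{9}$$

A bracket is nonpositive if $h=0$, which proves the assertion for predictors without outer zeros. It is also nonpositive if $m=0$.

For $m\ge1$, the inequality $2h(m-k)\le2h(m-h)\le\lfloor m^2/2\rfloor$ bounds the bracket by $\iota+\psi(m)$, where $\psi(m)=\lfloor m^2/2\rfloor-m$. A conjugate pair without anchors then contributes at most $2+2\psi(m)\le\psi(2m)$. So the sum in (9) is at most $\sum_i\psi(m_i)$, for some positive integers $m_i$ with $\sum m_i\le q$. Since $\psi(m)/m$ is nondecreasing, this is at most $\max\{0,\psi(q)\}$.

The integrand is therefore at most $\kappa$, and $\int_{1/n}^1dr/r=\ln n$. ∎

### E. Proof of Lemma 4

*Accuracy.* For a large absolute $C_1$, put

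$$Q_j=\lambda\Lambda^{C_1p}\delta_j^{1/2}\max\{\sqrt n,G_j\}\ge4.$$

We claim that it suffices to move each root $\xi_j$ by at most $\delta_j/Q_j$. Such moves change every $\delta$ and $d$ by a factor of at most $2$. They keep the zeros within modulus $9p$ and the poles within modulus $1+1/n$.

Make the moves one at a time, zeros first. If the current error is $e^*$, moving $\zeta$ to $\zeta'$ or $\gamma$ to $\gamma'$ adds, respectively,

$$(\zeta-\zeta')\frac{z\,e^*}{1-\zeta z}\qquad\text{or}\qquad(\gamma'-\gamma)\frac{z\,e^*}{1-\gamma'z}.$$

As long as $\|e^*-e\|\le1$, we have $W(e^*)\le B\sqrt n$, and Lemma 2 bounds the norm of this increment by $B/(2p\lambda)$. Induction over the at most $2p$ moves proves the claim.

*Counting.* Assign to each $\xi_j$ a dyadic square that contains it and has side in $(\delta_j/8,\delta_j/4]$. The *type* of a predictor consists of these squares, the pairing of its nonreal roots, and the list of its outer zeros. Within a type, each $\delta$ and $d$ varies by a bounded factor, so each $Q_j$ varies by a factor $2^{O(p)}$.

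Fix a representative of each type. Use a one-dimensional grid for each real root, and a two-dimensional grid for each conjugate pair, whose two members have equal $Q_j$. Then $2^{O(p^2)}\prod_jQ_j$ real predictors serve the whole type.

Group the types according to the following data of their representatives: the sides of the squares, the numbers $\lceil\log_2\rho_j\rceil$, the label of a point attaining each minimum $\rho_j$, the pairing, and the list of outer zeros. There are $\Lambda^{O(p)}$ groups.

Given the group and the first $j-1$ squares, $\xi_j$ lies in a known disk of radius $O(p\rho_j)$, and within $O(p\delta_j)$ of the unit circle. (When $\rho_j$ or $\delta_j$ exceeds $1/2$, use $|\xi_j|\le8p$.) This leaves $O(p^2\rho_j/\delta_j)$ choices for its square. A group thus contains at most $\Lambda^{O(p)}\prod_j\rho_j/\delta_j$ types.

Multiplying these counts and applying Lemma 3 gives the stated size. For $\mathcal M_{p,q}$, keep only the types without outer zeros. ∎

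### F. Proof of Lemma 5

Given $\theta$ and the past, $\nu[t]$ has mean zero and lies in an interval of length $2$. By Hoeffding's lemma, every predictable real sequence $w$ satisfies

$$E\exp\big(\langle w,\nu\rangle-\tfrac12\|w\|^2\big)\le1. \tag{10}$$

In particular, if $\|w\|\le M$ surely, then

$$\Pr\{|\langle w,\nu\rangle|>LM\}\le2\exp(-L^2/2)\le n^{-4}. \tag{11}$$

If there is no clipping before time $t$, then $e=\nu$ before $t$, and the unclipped prediction at $t$ is $\sum_{s\ge1}h_s\nu[t-s]$. Applying (11) with $M=L^{-4}$ for each $t$ proves the first claim.

Without clipping, the best loss in $\mathcal C$ is at most $\|\nu\|^2$, and it is always at most $n$. Its expectation is therefore at most $E\|\nu\|^2+1$. With $\bar f[t]=E[f[t]\mid x^{t-1}]$, any algorithm has expected loss at least $E\|\nu\|^2+E\|f-\bar f\|^2$.

The negative entropy of a sign with mean $y$ has second derivative $1/(1-y^2)$. So the relative entropy between signs with means $y,y'\in[-\varepsilon,\varepsilon]$ is at most $(y-y')^2/(2(1-\varepsilon^2))$. By the chain rule, $E\|f-\bar f\|^2\ge2(1-\varepsilon^2)I(\theta;x^n)$. ∎

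### G. Proof of Lemma 6

Consider the Gram matrix of $zx,\dots,z^{2p}x$ on $[1,n]$. Its diagonal entries are at least $n-2p$. In an off-diagonal entry, write the later sample of each product as $f+\nu$ and apply (11). With probability at least $1-1/n$, all these entries have modulus at most $\varepsilon n+L\sqrt n\le2\varepsilon n$. The least eigenvalue is then at least $n/2$. Assume this event, and assume that there is no clipping.

Let $(a',c')$ have error $e'$, with $\|a'c-ac'\|_1\ge\tau$. The difference $\Delta=e'-e$ is predictable, and $cc'\Delta=(a'c-ac')x$. Since $\|cc'\|_1\le4^p$,

$$\|\Delta\|^2\ge16^{-p}\cdot\frac n2\cdot\frac{\tau^2}{2p}\ge L^4.$$

If $\|e'\|\le\|e\|$, then $-\frac12\langle\Delta,\nu\rangle-\frac18\|\Delta\|^2\ge L^4/8$. By (10) with $w=-\Delta/2$, this last inequality has probability at most $\exp(-L^4/8)$. A union bound over the family completes the proof. ∎

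### H. Proof of Lemma 7

From (6),

$$0<\ln\zeta_j\le\frac{qL}{2n},\qquad\zeta_j-1\le\frac{qL}n\le\mu,\qquad\Gamma\le\zeta_j^n\le2^{O(q)}\Gamma.$$

Write $1/g=\sum_jB_j/(1-\zeta_jz)$, where $B_j=\prod_{i\ne j}(1-\zeta_i/\zeta_j)^{-1}$. For $i\ne j$, the number $n|\ln(\zeta_i/\zeta_j)|$ lies between $|i-j|$ and $3|i-j|$. Moreover,

$$\prod_{i\ne j}|i-j|=(j-1)!\,(k-j)!=q^{k-1}2^{\pm O(q)}.$$

It follows that

$$|B_j|=(n/q)^{k-1}2^{\pm O(q)}. \tag{12}$$

Put $b_0=(1-(1-\mu)z)^m$. On the closed unit disk, $|b_0|\ge\mu^m$ and $|b/b_0-1|\le\mu$. Hence

$$\frac ca=F_0+\sum_j\frac{R_j}{1-\zeta_jz},\qquad R_j=\frac{(1-1/\zeta_j)^qB_j}{b(1/\zeta_j)},$$

with $F_0$ analytic on the closed disk. We bound the two contributions to $(h_1,\dots,h_n)$ separately.

By (12),

$$|R_j|\le2^{O(q)}(qL/n)^q\mu^{-m}(n/q)^{k-1}\le n^{-1}(q^2/n)^mL^{O(q)}.$$

The sequence $\sum_jR_j\zeta_j^s$, $1\le s\le n$, therefore has norm at most

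$$\Gamma n^{-1/2}(q^2/n)^mL^{O(q)}=L^{O(q)-C_2m}.$$

Since $m\ge q/2$, this is at most $L^{-5}$ for a large absolute $C_2$.

On the unit circle, each $1/(1-\zeta_jz)$ has only negative Fourier frequencies. The coefficients of $F_0$ with $s\ge1$ are thus Fourier coefficients of $c/a-1$. Now $c/a$ equals $b_0/b=1+O(\mu)$ times $q$ factors $(1-z)/(1-\xi z)$, each with $\xi$ real and $|\xi-1|\le\mu$. For $|z|=1$, we have $|1-\xi z|\ge\sqrt\xi\,|1-z|$. Every partial product of these factors therefore has modulus at most $2$, and each factor differs from $1$ by at most $2\mu/|1-z|$. Telescoping gives

$$|c/a-1|\le O(\mu)+\min\{3,\ 4q\mu/|1-z|\}.$$

Its mean square on the circle is $O(q\mu)=O(L^{-9})$. Altogether, $(h_1,\dots,h_n)$ has norm at most $O(L^{-9/2})+L^{-5}\le L^{-4}$, since $K$ is large. ∎

### I. Proof of Lemma 8

Knowing $\alpha$, we can compute $y=(b/c)x$. If there is no clipping, then $gy=\nu$, and so for $1\le t\le n$,

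$$y[t]=\sum_jB_jZ_j\zeta_j^t-\sum_jB_j\sum_{s=t+1}^n\zeta_j^{t-s}\nu[s],\qquad Z_j=\sum_{s=1}^n\zeta_j^{-s}\nu[s].$$

Let $B^*$ be the maximum of $|B_j|$ over $j$ and $\vartheta$. By (11) and Lemma 5, with probability at least $1-2/n$ there is no clipping and the second term has modulus at most $\sigma=kB^*L\sqrt n$ for every $t$.

Put $T=\lceil n/(qL)\rceil$, so that $2kT<n$ and $\lambda_j=\zeta_j^{-T}\in[1/3,1]$. Define $\hat\vartheta$ to be any point of $[0,1]^k$ whose nodes $\hat\lambda_j$ admit real amplitudes $\hat\beta_j$ with

$$\Big|y[n-iT]-\sum_j\hat\beta_j\hat\lambda_j^{\,i}\Big|\le\sigma,\qquad0\le i<2k.$$

If there is no such point, take $\hat\vartheta=0$. On the event above, the true parameter qualifies, with $\beta_j=B_jZ_j\zeta_j^n$.

Fix $j$. As in Prony's method, eliminate all other nodes with the polynomial

$$P(\lambda)=\prod_{i=1}^k(\lambda-\hat\lambda_i)\prod_{i\ne j}(\lambda-\lambda_i).$$

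It has degree $2k-1$ and coefficient norm $\|P\|_1\le2^{2k-1}$. The true and fitted sums differ by at most $2\sigma$ at each of the $2k$ samples. Combining these differences with the coefficients of $P$ gives $|\beta_jP(\lambda_j)|\le4^k\sigma$.

For $i\ne j$, both $|\lambda_j-\lambda_i|$ and $|\lambda_j-\hat\lambda_i|$ are at least $|i-j|/(3qL)$. Also $|\lambda_j-\hat\lambda_j|\ge|\vartheta_j-\hat\vartheta_j|/(3qL)$. Thus $|P(\lambda_j)|\ge|\vartheta_j-\hat\vartheta_j|L^{-O(q)}$, and (12) yields

$$|Z_j|\,|\hat\vartheta_j-\vartheta_j|\le L^{O(q)}\sqrt n/\Gamma. \tag{13}$$

It remains to show that $Z_j$ is seldom small. Put $v^2=\sum_{s=1}^n\zeta_j^{-2s}\ge T/9\ge L^2$. Let $Z_j^0$ be defined like $Z_j$, with the independent fair signs $x_0[s]=\operatorname{sign}(-U_s)$ in place of $\nu[s]$.

The differences $\nu[s]-x_0[s]$ are martingale differences with conditional variance at most $2\varepsilon$. Chebyshev's inequality gives $\Pr\{|Z_j-Z_j^0|>v/L\}\le2/L$. By the Berry–Esseen theorem, the distribution function of $Z_j^0/v$ is within $O(1/v)$ of the standard normal one, so $\Pr\{|Z_j^0|\le2v/L\}=O(1/L)$.

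Hence $|Z_j|\ge v/L\ge\sqrt n\,L^{-O(q)}$ with probability $1-O(1/L)$. Substitution in (13) finishes the proof. ∎
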